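# A Simpler Approximation Scheme For Timing Driven Minimum Cost Layer Assignment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thick metal makes a wire faster, but it is scarce. Timing driven minimum cost layer assignment asks for the cheapest choice of layers with which a buffered routing tree meets its deadlines. For trees with $n$ nodes and $m$ layers, Hu, Li and Alpert gave a $(1+\epsilon)$ approximation with a stated running time of $O(mn^2/\epsilon)$. Their proof combines a case analysis for merging, an approximate oracle, a search with varying precision and a final rounding pass.

This paper gives a short proof based on one exact dynamic program and one loop. The dynamic program is justified by counting entries of sorted lists. The loop rounds the costs relative to the current solution, solves the rounded problem, and stops when the cost fails to halve. For positive wire costs, $0<\epsilon\le 1$ and unit-cost arithmetic, the running time is $O(mn^2/\epsilon+mn\lambda)$. Here $\lambda=\min\{\log m,\log\log 2M\}$, and $M$ is the cost ratio between the most and least expensive assignments. The bound is $O(mn^2/\epsilon)$ whenever $m\le 2^{n/\epsilon}$ or $\log M\le 2^{n/\epsilon}$. The term $mn\lambda$ is absent from the earlier statement, but the earlier algorithm incurs it too.

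**Categories and Subject Descriptors:** B.7.2 [Integrated Circuits]: Design Aids

**General Terms:** Algorithms, Theory

**Keywords:** Layer Assignment, Approximation Scheme, Dynamic Programming, Cost Scaling

## 1. INTRODUCTION

Late in physical synthesis, buffers can no longer be moved or resized freely. Timing can still be repaired by promoting wires to thicker metal. Since the upper layers have limited capacity, one wants the cheapest promotion that meets all deadlines.

Heuristics for this task appear in [2]. The work [3] proves the problem NP-complete. It also gives a fully polynomial time approximation scheme (FPTAS) running in $O(m\log\log m\cdot n^3/\epsilon^2)$ time when wire costs are polynomially bounded in $m$.

Hu, Li and Alpert [1] remove that assumption and state the bound $O(mn^2/\epsilon)$. They first build a dynamic program with a cost budget. Its merging step is analyzed by cases for two branches, and the proof for more branches is omitted. They then turn the program into an approximate decision oracle in the manner of Hassin [4]. A search with the varying precision of Ergun, Sinha and Zhang [5] brackets the optimum within a factor of two, and a separate pass produces the answer.

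The closest work in technique is Holzmüller's scheme for restricted shortest paths [6], which already simplifies [5]. It halves a rounding unit repeatedly and calls an exact algorithm whose running time is proportional to the rounded optimum, so that the times form a geometric series. We borrow this idea. That scheme still cuts off the exact algorithm at a budget, extracts lower and upper bounds from the first failure, and then solves a final rounded instance. Taking the unit from the cost of the current solution makes all three steps unnecessary.

Our starting solution uses the bottleneck search of Lorenz and Raz [7]. Our merging rule is also classical: it appears in van Ginneken's buffering algorithm [8] and in marginal allocation for min-max problems [9].

The contributions of this paper are as follows.

- The dynamic program is proved correct for any number of branches by one counting identity. It needs no budget and no pruning of dominated solutions.
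- One loop replaces the approximate oracle, the precision schedule and the final pass.
- For positive costs, $0<\epsilon\le1$ and unit-cost arithmetic, we prove the bound $O(mn^2/\epsilon+mn\lambda)$. The second term can dominate only if $m$ is exponential and $M$ is doubly exponential in $n/\epsilon$. We do not remove it in that range. Section 6.3 shows that the algorithm of [1] does not remove it either.

The proof is self-contained and uses no lemma from the works above.

## 2. PRELIMINARIES

The model is that of [1]. A buffered routing tree with $n$ nodes and a set of $m$ layers are given. Every edge has a positive cost on every layer. The signal enters the driver $r$ at time $AT$, and each sink $s$ has a required arrival time $RAT(s)$.

Cutting the tree at its buffers divides it into fewer than $n$ *stages*, called subtrees under layer assignment in [1]. We name a stage by the driver or buffer $v$ that drives it. Its *terminals* are the buffers and sinks at which its wires end, and they form a nonempty set $\mathrm{ch}(v)$. Each buffer or sink is a terminal of exactly one stage, so $\sum_v|\mathrm{ch}(v)|<n$.

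All wires of a stage must use the same layer. When stage $v$ uses layer $l$, let

- $w(v,l)>0$ be its total wire cost, and
- $d(u,l)$ be the Elmore delay from the input of $v$ to the input of $u\in\mathrm{ch}(v)$.

A buffer isolates its downstream load, so $d(u,l)$ does not depend on the layers of other stages. Two traversals per layer, one for loads and one for delays, give all these numbers in $O(mn)$ time. Nothing else about the delay model is used.

An *assignment* $\sigma$ selects a layer for each stage and costs $w(\sigma)=\sum_v w(v,\sigma(v))$. It is *feasible* if, for every sink $s$, the sum of $AT$ and the delays on the path to $s$ is at most $RAT(s)$.

**Timing Constrained Minimum Cost Layer Assignment:** Find a feasible assignment of least cost.

We assume that a feasible assignment exists, which Section 6.2 checks in $O(mn)$ time. The optimal cost is denoted by $W^*$. Put
$$W_l=\sum_v\min_l w(v,l),\qquad W_u=\sum_v\max_l w(v,l),\qquad M=W_u/W_l .$$
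As in [1], comparisons and arithmetic operations, including floors and square roots, take constant time. Logarithms are to base 2. We take $0<\epsilon\le1$, since the output for $\epsilon=1$ also serves every larger $\epsilon$.

## 3. THE ALGORITHMIC FLOW

Given nonnegative integer costs $c(v,l)$, the procedure $\mathrm{Exact}(c)$ returns a feasible assignment of least $c$-cost. The whole scheme is the following.

1. Find a feasible assignment $\sigma$.
2. Set $U=w(\sigma)$ and $\delta=\epsilon U/(4n)$.
3. Replace $\sigma$ by $\mathrm{Exact}(c)$, where $c(v,l)=\lfloor w(v,l)/\delta\rfloor$.
4. If $w(\sigma)\le U/2$, return to Step 2. Otherwise output $\sigma$.

While $U$ is far above $W^*$, the rounded optimum is small and Step 3 is fast. Once the cost stops halving, $U$ is close to $W^*$ and the rounding is already fine enough. Section 4 constructs $\mathrm{Exact}$, Section 5 analyzes the loop, and Section 6 supplies Step 1.

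## 4. THE LINEAR TIME DYNAMIC PROGRAMMING

### 4.1 Motivation

The apparent difficulty is to divide a cost budget among the terminals of a stage. For a fixed arrival time, however, there is nothing to divide: each terminal needs a certain cost, and these costs add. We therefore store the cost as the number of entries of a sorted list that lie below the arrival time. Adding costs then amounts to merging lists.

### 4.2 The Algorithm

#### 4.2.1 The Recurrence

Let $v$ be the driver, a buffer or a sink. Let $F_v(t)$ be the least $c$-cost of the stages at and below $v$ with which a signal entering $v$ at time $t$ meets all deadlines below. Set $F_v(t)=\infty$ if this is impossible.

At a sink $s$, $F_s(t)$ is $0$ for $t\le RAT(s)$ and $\infty$ otherwise. The subtrees below different terminals share no stage, so for a stage $v$,
$$F_v(t)=\min_l\Big[c(v,l)+\sum_{u\in\mathrm{ch}(v)}F_u\big(t+d(u,l)\big)\Big].\tag{1}$$
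The optimal $c$-cost is $z=F_r(AT)$.

#### 4.2.2 Multi-Way Merging By Counting

A *list* is an infinite sequence $Q[0]\le Q[1]\le\cdots$ in $\mathbb R\cup\{-\infty\}$. Let $N(Q,t)$ be the number of its entries smaller than $t$, possibly $\infty$. Because the list is sorted,
$$N(Q,t)\le k\iff Q[k]\ge t.\tag{2}$$

To *merge* several lists, repeatedly remove a smallest first entry and output it. The output is sorted. It stays below $t$ exactly as long as some input still has an entry below $t$. Hence the count $N(\cdot,t)$ of the merged list is the sum of the counts of the inputs.

Define lists from the sinks upward.

- For a sink $s$, every entry of $Q_s$ equals $RAT(s)$.
- For a stage $v$ and a layer $l$, the list $Q_{v,l}$ begins with $c(v,l)$ copies of $-\infty$. It continues with the merge of the shifted lists $Q_u-d(u,l)$, for $u\in\mathrm{ch}(v)$.
- For a stage $v$, set $Q_v[k]=\max_l Q_{v,l}[k]$.

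For example, if $c(v,l)=1$ and the shifted lists are $(2,5,9,9,\dots)$ and $(3,4,8,8,\dots)$, then $Q_{v,l}=(-\infty,2,3,4,5,8,8,\dots)$.

We claim that for all $v$ and $t$,
$$N(Q_v,t)=F_v(t).\tag{3}$$
This is clear at a sink. Suppose that it holds at the terminals of $v$. Counts add under merging, so $N(Q_{v,l},t)$ equals the bracket in (1). By (2), the count of an entrywise maximum is the minimum of the counts. This proves (3) at $v$.

#### 4.2.3 Time Complexity

Compute the lists one *column* at a time. For $k=0,1,2,\dots$, visit the stages from the bottom up and produce entry $k$ of every list.

Each merge keeps one pointer into each input list. When entry $k$ is due, the merge has removed at most $k$ entries. It therefore reads only entries $Q_u[j]$ with $j\le k$, and these are already available. Producing $Q_{v,l}[k]$ takes $O(|\mathrm{ch}(v)|)$ time, so a column takes $O(mn)$ time.

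Stop at the first $k$ with $Q_r[k]\ge AT$. By (2) and (3), this $k$ is $z$.

To recover an assignment, start at $(v,t)=(r,AT)$. Choose a layer $l$ attaining the minimum in (1), and continue at $(u,t+d(u,l))$ for each terminal $u$. Every pair visited has $F_v(t)\le z$. Thus the minimizing layers are unchanged if each $F_u$ in (1) is replaced by $\min\{F_u,z+1\}$. By (3), this capped value is found by scanning the $z+1$ stored entries of $Q_u$. Recovery therefore takes $O(mn(z+1))$ time. We have proved the following.

**Lemma 1:** For nonnegative integer costs $c$ with optimal value $z$, $\mathrm{Exact}(c)$ finds an optimal feasible assignment in $O(mn(z+1))$ time, without being given a bound on $z$.

## 5. THE HALVING LOOP

### 5.1 Approximation Ratio

Consider one execution of Step 3, and let $z$ be its rounded optimum. Delays are never rounded, so the new $\sigma$ is feasible. Also, $\delta c(v,l)\le w(v,l)<\delta c(v,l)+\delta$ for all $v$ and $l$.

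Apply the left inequality to an assignment of cost $W^*$, and the right inequality to the new $\sigma$. This gives
$$\delta z\le W^*,\qquad w(\sigma)\le\delta z+n\delta\le W^*+\epsilon U/4.\tag{4}$$
When the loop stops, $U/2<w(\sigma)\le W^*+U/4$, and so $U<4W^*$. By (4), the output satisfies $w(\sigma)\le(1+\epsilon)W^*$.

### 5.2 Time Complexity

Let $U_0,U_1,\dots$ be the successive values of $U$. Each is the cost of a feasible assignment, and so is at least $W^*>0$. Each after the first is at most half its predecessor. There is therefore a last value $U_p$, and
$$U_i\ge2^{p-i}W^*\qquad(0\le i\le p).$$
In particular, $p\le\log(U_0/W^*)$. By (4), the rounded optima $z_i$ satisfy
$$\sum_{i=0}^p z_i\le\sum_{i=0}^p\frac{4nW^*}{\epsilon U_i}\le\frac{4n}{\epsilon}\sum_{i=0}^p2^{i-p}<\frac{8n}{\epsilon}.\tag{5}$$
By Lemma 1, round $i$ takes $O(mn(z_i+1))$ time, including the rounding. Summing over the rounds gives the next lemma.

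**Lemma 2:** Let $0<\epsilon\le1$. Starting from any feasible assignment of cost $U_0$, Steps 2–4 return a feasible assignment of cost at most $(1+\epsilon)W^*$ in $O\big(mn^2/\epsilon+mn\log(U_0/W^*)\big)$ time.

## 6. BOUND RATIO INDEPENDENT FPTAS

### 6.1 Motivation

The starting solution enters Lemma 2 only through a logarithm, so a crude one is enough. We obtain $U_0\le2nW^*$ by keeping the most expensive stage cheap, as in [7].

### 6.2 Details

Say that $x$ *passes* if some feasible assignment has all its stage costs at most $x$. Such an assignment costs at most $nx$.

To test $x$, set $c(v,l)=0$ when $w(v,l)\le x$ and $c(v,l)=1$ otherwise, and compute column $0$ only. By (2) and (3), $x$ passes exactly when $Q_r[0]\ge AT$, and the recovery step then finds the assignment. A test takes $O(mn)$ time. Testing $W_u$ decides whether the instance is feasible.

The largest stage cost in an optimal assignment passes, and it is at most $W^*$. Every number above a passing number also passes. Hence either of the following searches finds a passing $x\le2W^*$.

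- **Search by rank.** Sort the at most $mn$ values $w(v,l)$ and find the least passing one by binary search. It is at most $W^*$. The time is $O(mn\log(mn))$.
- **Search by value.** Start with $a=W_l$ and $b=W_u$. While $b>2a$, test $\sqrt{ab}$, and assign it to $b$ if it passes and to $a$ otherwise. Throughout, $b$ passes and $a\le W^*$, so the final $b$ is at most $2W^*$. Each test halves $\log(b/a)$, so the time is $O(mn(1+\log\log2M))$.

The first search alone gives a running time independent of the costs. The second is needed only when $m$ is exponential in $n/\epsilon$. Run the two side by side and stop when either finishes. This takes $O(mn(\log n+\lambda))$ time and yields a feasible assignment with $U_0\le2nW^*$. Since $\log 2n=O(n/\epsilon)$, Lemma 2 completes the proof of the main result.

**Theorem 1:** Consider a feasible instance of timing constrained minimum cost layer assignment with $n$ nodes, $m$ layers and positive wire costs, and let $0<\epsilon\le1$. With unit-cost arithmetic, a feasible assignment of cost at most $(1+\epsilon)W^*$ can be found deterministically in time
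$$O(mn^2/\epsilon+mn\lambda),\qquad\lambda=\min\{\log m,\ \log\log2M\}.$$
In particular, the time is $O(mn^2/\epsilon)$ for arbitrary positive costs if $m\le2^{n/\epsilon}$, and for arbitrary $m$ if $\log M\le2^{n/\epsilon}$.

### 6.3 Comparison With The Earlier Statement

The theorem of [1] is worded as $O(mn^2/\epsilon)$ for every $\epsilon>0$. Theorem 1 differs from this wording in two places, and neither loses anything that the proof in [1] establishes.

First, a bound proportional to $1/\epsilon$ cannot hold for arbitrarily large $\epsilon$, because the input must be read. The analysis in [1] contains an $O(mn^2)$ term that does not depend on $\epsilon$. For $\epsilon>1$, it thus gives the same bound as for $\epsilon=1$, as ours does.

Second, [1] charges $O(mn^2/\epsilon')$ for an oracle query of precision $\epsilon'$, even when $\epsilon'$ is far larger than $n$. Yet every query rescales all $m(n-1)$ wire costs. The search there starts from the ratio $M$, raises the ratio to the power $3/4$ with each query, and stops when it is at most $2$. Together with the final pass, it therefore takes $\Omega(mn\log\log2M)$ time, which is $\Omega(mn\lambda)$. So on any family of instances where that algorithm runs in $O(mn^2/\epsilon)$ time, the present one does too.

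The convention of [1] amounts to charging a dynamic program only in proportion to its scaled cost bound, even when that bound is below one. Under the same convention, a round of our loop is charged $O(mnW^*/\delta)$. Then (5) gives exactly $O(mn^2/\epsilon)$ from any feasible start, and the searches of Section 6.2 are unnecessary.

## 7. CONCLUSION

The approximation scheme for layer assignment rests on two facts. Merging sorted lists adds their counts, and a solution cost that keeps halving makes the work a geometric series. For positive costs, $0<\epsilon\le1$ and unit-cost arithmetic, these facts and a crude starting solution give a $(1+\epsilon)$ approximation in $O(mn^2/\epsilon+mn\lambda)$ time. We leave open whether the second term can be avoided when $m$ is exponential and $M$ is doubly exponential in $n/\epsilon$.
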